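# Forced guarantees and sharp trade-offs between norms in randomized smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\ell_p$ certificates ($p>2$) that Hayes [9] derives from generalized Gaussian smoothing come bundled with guarantees in smaller norms. We ask whether some other divergence or smoothing measure can certify an $\ell_p$ ball *without* certifying the much larger Euclidean ball around it. Let $p_1$ be the top class probability and $L=\log\frac1{1-p_1}$. For every log-concave smoothing measure we show that, if the exact certified region contains an $\ell_p$ ball, then it contains an ellipsoid enclosing that ball, shrunk by a factor $O(\sqrt L)$. Among log-concave measures on $\mathbb R^d$ that treat all coordinates alike, the least possible ratio of the $\ell_2$ radius to the $\ell_p$ radius is $\Theta(\max\{1,d^{1/2-1/p}/\sqrt L\})$, uniformly in $d$, $p$ and $p_1$. The proof rests on a Grothendieck-type inequality for the overlap of a density with its translates. This inequality holds for arbitrary noise, but the containment can fail without log-concavity.

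## 1. Introduction

A small perturbation $\delta$ of an image can change the decision of a classifier. *Randomized smoothing* [5, 11, 12] defends against this by adding noise $\theta\sim\mu$ to the input and taking a majority vote. If the winning class has probability at least $p_1$, the vote cannot be overturned within a region that depends only on $\mu$ and $p_1$. For Gaussian noise this region is a Euclidean ball.

To reach other threat models, Hayes [9] varies both the smoothing measure and the divergence used to compare its translates. For generalized Gaussian noise of shape $4$ and scale $\sigma$, he finds the KL divergence

$$\frac{\|\delta\|_4^4}{\sigma^4}+\frac{6\Gamma(3/4)}{\Gamma(1/4)}\,\frac{\|\delta\|_2^2}{\sigma^2}.$$

Covering a whole $\ell_4$ ball then requires the bound $\|\delta\|_2\le d^{1/4}\|\delta\|_4$. In high dimension the second term dominates, so the region actually certified is close to a Euclidean ball enclosing the $\ell_4$ ball.

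In this work, we ask whether this surplus is forced. The question matters because a certificate also says which changes a classifier is unable to notice, and too much invariance is itself a vulnerability [16]. For example, the Euclidean ball enclosing an $\ell_\infty$ ball of radius $\epsilon$ allows $\epsilon^2d$ pixels to be overwritten.

We study the exact certified region, so our results do not depend on a choice of divergence. First, we show that every log-concave measure certifies the surplus, up to a factor $O(\sqrt L)$. Second, we construct measures that attain this factor. We then show what survives for arbitrary noise, including input-dependent noise.

## 2. Certified regions

This section reviews known limits of smoothing, defines the exact certified region, and states our results. Throughout, $2<p\le\infty$, $B_p$ is the unit $\ell_p$ ball in $\mathbb R^d$, and $c,C$ are positive universal constants that may change from line to line.

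### 2.1. Background on the limits of smoothing

Most negative results compare the $\ell_p$ radius with the size of the noise. Blum et al. [4] show that, for a fixed radius and margin, most coordinates need variance $\Omega(d^{1-2/p})$. Kumar et al. [10] bound the radius for i.i.d. and generalized Gaussian noise in terms of its variance, and Wu et al. [17] treat further families. Yang et al. [18] use cotype to show, without moment assumptions, that any scheme robust in $\ell_p$ at a small margin must confuse some pair of distant inputs. We instead compare two radii of the *same* measure, at every confidence level.

### 2.2. Exact certification via randomized smoothing

Place the input at the origin, and let $\theta$ have density $\mu$. Let $f:\mathbb R^d\to[0,1]$ be the probability that the base classifier returns the top class. Fix $p_1\in(\frac12,1)$, and put $q=1-p_1$ and $L=\log(1/q)$. The *certified region* and *certified radii* are

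$$K=\{\delta:\ \mathbb Ef(\theta+\delta)\ge\tfrac12\ \text{ for every measurable } f \text{ with } \mathbb Ef(\theta)\ge p_1\},$$

$$\epsilon_k=\sup\{r: rB_k\subset K\}.$$

Every sound certificate that uses only $p_1$ is a subset of $K$. This includes the divergence certificates of [9] with $p_2=1-p_1$. The set $K$ is closed, bounded and a neighbourhood of the origin, and

$$\epsilon_p\le\epsilon_2\le d^{1/2-1/p}\epsilon_p,\qquad \epsilon_2\le\epsilon_1. \tag{1}$$

Gaussian noise attains $\epsilon_2=d^{1/2-1/p}\epsilon_p$.

**Problem statement.** Given $d$, $p$ and $p_1$, how small can $\epsilon_2/\epsilon_p$ be?

Write $\mu_\delta=\mu(\cdot-\delta)$. We work with the *overlap*

$$\Psi_\lambda(\delta)=\int\min(\mu_\delta,\lambda\mu)=\mathbb E\min\Big(1,\frac{\lambda\mu(\theta+\delta)}{\mu(\theta)}\Big). \tag{2}$$

For every $f$,

$$\mathbb Ef(\theta+\delta)\ \ge\ \int f\min(\mu_\delta,\lambda\mu)\ \ge\ \Psi_\lambda(\delta)-\lambda\big(1-\mathbb Ef(\theta)\big). \tag{3}$$

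The first part of the next lemma is the usual dual form of the Neyman–Pearson lemma (see [8, 9]).

**Lemma 2.1.** *For any density $\mu$:*

1. *$\delta\in K$ if and only if $\Psi_\lambda(\delta)\ge\frac12+\lambda q$ for some $\lambda>0$. In particular, $\Psi_{1/q}\ge\frac12$ on $K$.*

*If $\mu$ is log-concave, then also:*

2. *The function $(\delta,t)\mapsto\Psi_{e^t}(\delta)$ is log-concave.*
3. *If $q\le\frac14$, $M\ge1$ and $\Psi_{q^{-M}}(\delta)\ge\frac14$, then $\delta/(7M)\in K$.*
4. *If $p_1=\frac12+\alpha$ with $0<\alpha\le\frac14$, then $\alpha H\subset K\subset8\alpha H$, where $H=\{\Psi_1\ge\frac12\}$.*

*Proof.* See Appendix A. ∎

By part 4, the shape of $K$ is the same up to constants for all $p_1\le\frac34$. It therefore suffices to prove the next two theorems for $q\le\frac14$.

### 2.3. Guarantees forced by an $\ell_p$ certificate

Let $W_p$ be the set of weights $w\in[0,\infty)^d$ with $\|w\|_{p/(p-2)}\le1$, where the exponent is $1$ if $p=\infty$. Put

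$$\|\delta\|_w^2=\sum_iw_i\delta_i^2,\qquad E_w=\{\delta:\|\delta\|_w\le1\}.$$

By Hölder's inequality, $E_w\supset B_p$ for every $w\in W_p$. Call $\mu$ *balanced* if it is invariant under a transitive group of coordinate permutations. For example, all i.i.d. noise is balanced.

**Theorem 2.1.** *For every log-concave density $\mu$ and every $p_1\in(\frac12,1)$, there is $w\in W_p$ such that*

$$K\supset\frac{c\,\epsilon_p}{\sqrt L}\,E_w.$$

*If $\mu$ is balanced, one may take $E_w=d^{1/2-1/p}B_2$, so that $\epsilon_2\ge c\,d^{1/2-1/p}\epsilon_p/\sqrt L$.*

We prove this in Section 2.4. The next theorem shows that it has the right order in every parameter.

**Theorem 2.2.** *For all $d$, $p$ and $p_1$, and for $k\in\{1,2\}$,*

$$c\max\Big\{1,\frac{d^{1/2-1/p}}{\sqrt L}\Big\}\ \le\ \inf_\mu\frac{\epsilon_k}{\epsilon_p}\ \le\ C\max\Big\{1,\frac{d^{1/2-1/p}}{\sqrt L}\Big\},$$

*where the infimum is over balanced log-concave densities on $\mathbb R^d$.*

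*Proof.* The lower bound follows from Theorem 2.1 and (1). For the upper bound, see Appendix C. ∎

For $p\le4$, the upper bound is attained by i.i.d. noise with density proportional to $(1-|t|)^3e^{3|t|}$ on $(-1,1)$. For larger $p$ we soften the edges of this density and couple the coordinates through $\|\theta\|_\infty$.

### 2.4. Guarantees beyond log-concave smoothing measures

Our main tool requires no assumption on the density.

**Theorem 2.3.** *Let $\mu$ be any probability density on $\mathbb R^d$, and let $\lambda\ge1$ and $0<\eta<1$. There are $w\in W_p$ and a random vector $Z$ with values in $B_p$ such that, for all $\delta\in\mathbb R^d$,*

$$\mathbb E\,\Psi_\lambda(Z+\delta)\ \ge\ \mathbb E\,\Psi_\lambda(Z)-\eta-15\sqrt{\log(8\lambda/\eta)}\;\|\delta\|_w. \tag{4}$$

*If $\mu$ is balanced, one may take $w_i=d^{2/p-1}$ for all $i$. Inequality (4) also holds for densities on $\mathbb R^d\times\mathbb R^m$, with translations acting on the first factor.*

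*Proof.* See Appendix B. ∎

A Gaussian $Z$ would supply the required smoothness, but it would not stay in $B_p$. We therefore clip its coordinates, and repair the clipping error with another clipped Gaussian at half the scale. Each repair costs about twice as much per unit of error, while the error falls by a factor of four. The resulting series converges.

*Proof of Theorem 2.1.* Assume $q\le\frac14$, and rescale so that $\epsilon_p=1$. Write $\Psi=\Psi_{1/q}$, so that $\Psi\ge\frac12$ on $B_p$.

Apply Theorem 2.3 with $\lambda=1/q$ and $\eta=\frac18$. Since $\log(64/q)\le4L$, every $\delta$ with $\|\delta\|_w\le1/(240\sqrt L)$ satisfies $\mathbb E\Psi(Z+\delta)\ge\frac14$. Hence $\Psi(z+\delta)\ge\frac14$ for some $z\in B_p$. By log-concavity,

$$\Psi(\delta/2)\ge\sqrt{\Psi(z+\delta)\,\Psi(-z)}\ge\tfrac14.$$

Lemma 2.1(3) now gives $\delta/14\in K$. ∎

Log-concavity is what removes the random shift $Z$ in this argument. Without it, the conclusion fails completely.

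**Proposition 1.** *For every $d$ there is a bounded, compactly supported, permutation-invariant density with $\epsilon_1\le1.1\,\epsilon_\infty$ for all $p_1\ge0.996$.*

A weaker conclusion holds for every smoothing scheme, even when the noise depends on the input.

**Proposition 2.** *Let $(\nu_x)_{x\in\mathbb R^d}$ be a jointly measurable family of probability densities on $\mathbb R^m$. Suppose that $\int f\nu_x\ge p_1$ implies $\int f\nu_{x+z}\ge\frac12$, for all $f$, all $x$ and all $\|z\|_p\le r$. Then there are inputs $x,x'$ with*

$$\|x-x'\|_\infty\ge\Big(\frac{c\,d^{1/2-1/p}}{\sqrt L}-1\Big)r$$

*such that every $f$ with $\int f\nu_x\ge1-\frac q{10}$ has $\int f\nu_{x'}\ge\frac1{10}$.*

*Proof.* Both propositions are proved in Appendix D. ∎

## 3. Discussion

### 3.1. Comparison to related work

The closest result on smoothing is that of Yang et al. [18]. It works through total variation, assumes that the margin $p_1-\frac12$ is small, and produces one confusable pair of inputs. Proposition 2 gives such a pair at every confidence level. Its dependence on $L$ is optimal for $p_1\ge\frac34$ (see Appendix C). For log-concave noise, Theorem 2.1 replaces the pair by a whole certified ellipsoid.

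Blum et al. [4] and Kumar et al. [10] conclude that Gaussian smoothing followed by Hölder's inequality is nearly optimal for a given variance. That comparison does not say what else a given non-Gaussian measure certifies.

For smooth log-concave $\mu$ and $p_1\to\frac12$, the shape of $K$ is governed by the norm $\|\delta\cdot\nabla\mu\|_{L_1}$. In this limit, Theorem 2.1 is the classical Grothendieck–Pietsch–Maurey factorization of operators from $\ell_p$ to $L_1$ [7]. What is new is the inequality (4) for finite shifts and its sharp dependence on $\lambda$.

We also borrow several ideas. Truncating and then iterating on the remainder comes from elementary proofs of Grothendieck's inequality [3, 7]. Lemma B.2 is the standard Gaussian level-one inequality, a weak form of the Lipschitz bound of Salman et al. [14]. The measure in Appendix C combines two devices from differential privacy: bounded noise [6] and noise with an $\ell_\infty$ potential [15].

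Finally, the threshold $L\approx d^{1-2/p}$ mirrors the communication lower bound for estimating $\ell_p$ distances [2], with $L$ in the role of the number of bits. In this analogy, Theorem 2.1 resembles the theorem of Andoni et al. [1] that norms with short sketches admit linear embeddings into $\ell_{1-\varepsilon}$.

### 3.2. Trade-offs between norms at a finite sample size

With $n$ Monte Carlo samples and failure probability $\gamma\le\frac12$, the Clopper–Pearson lower bound on $p_1$ is at most $\gamma^{1/n}\le1-\frac1{2n}$. Thus $L\le\log2n$. For balanced log-concave noise, this has three consequences.

1. No $\ell_p$ certificate based on $p_1$ improves by more than $O(\sqrt{\log 2n})$ on the exact $\ell_2$ radius followed by Hölder's inequality.
2. Making the $\ell_p$ radius comparable to the $\ell_2$ radius requires $\exp(\Omega(d^{1-2/p}))$ samples.
3. An image in $[0,1]^d$ certified at $\ell_\infty$ radius $\epsilon$ is also certified against overwriting any $\lfloor c\,\epsilon^2d/\log2n\rfloor$ of its coordinates.

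### 3.3. What remains loose?

Our results determine orders of growth, and we have not optimized constants. The proof of Theorem 2.1 gives $c=1/3360$ for $p_1\ge\frac34$, which is too small to be numerically informative on CIFAR-10 or ImageNet. We also do not determine the least value of $\epsilon_k/\epsilon_p$ for intermediate norms $2<k<p$.

## 4. Conclusion

The Euclidean guarantee that accompanies generalized Gaussian certificates is a feature of all log-concave smoothing. Whenever such a measure certifies an $\ell_p$ ball, it certifies an enclosing ellipsoid shrunk by $O(\sqrt{\log(1/(1-p_1))})$, and suitable measures attain this factor. Without log-concavity, the ellipsoid persists in the averaged form (4), but it need not lie in the certified region.

## A. Proof of Lemma 2.1

**Part 1.** Sufficiency follows from (3). Conversely, let $\lambda$ be a $p_1$-quantile of $\mu_\delta/\mu$ under $\mu$. Take $f=1$ where $\mu_\delta<\lambda\mu$ and $f=0$ where $\mu_\delta>\lambda\mu$. On the remaining set take $f$ constant, chosen so that $\mathbb Ef(\theta)=p_1$.

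Both inequalities in (3) are then equalities, so $\delta\in K$ implies $\Psi_\lambda(\delta)\ge\frac12+\lambda q$. Since $\Psi_0=0$ and $\Psi_\lambda\le1$, we have $0<\lambda\le1/(2q)$. The last claim follows because $\Psi_\lambda$ is nondecreasing in $\lambda$.

**Part 2.** The function $\min(\mu(y-\delta),e^t\mu(y))$ is log-concave in $(y,\delta,t)$. By Prékopa's theorem [13], integrating a log-concave function over some of its variables leaves a log-concave function of the others.

**Part 3.** By part 2 and $\Psi_1(0)=1$,

$$\Psi_{q^{-1/7}}\big(\delta/(7M)\big)\ge4^{-1/7}>0.82>\tfrac12+4^{-6/7}\ge\tfrac12+q^{-1/7}q.$$

Now apply part 1.

**Part 4.** If $\delta\in H$, then $\Psi_1(\alpha\delta)\ge2^{-\alpha}\ge1-\alpha=\frac12+q$. Hence $\alpha\delta\in K$.

Conversely, let $\delta\in K$, and take $\lambda\le1/(2q)$ from part 1.

- If $\lambda\ge1$, then $\Psi_1(\delta)\ge\Psi_\lambda(\delta)/\lambda\ge\frac1{2\lambda}+q\ge1-2\alpha$.
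- If $\lambda\le1$, then $\Psi_\lambda\le\lambda$ gives $\Psi_\lambda(\delta)\ge\frac12+q\Psi_\lambda(\delta)$. Hence $\Psi_1(\delta)\ge\Psi_\lambda(\delta)\ge1/(2p_1)\ge1-2\alpha$.

The function $1-\Psi_1(\delta)$ is the total variation distance between $\mu$ and $\mu_\delta$, so it is subadditive. Thus $j\delta\in H$ for $j=\lfloor1/(4\alpha)\rfloor\ge1/(8\alpha)$. Since $H$ is convex and contains $0$, we get $\delta\in8\alpha H$. ∎

## B. Proof of Theorem 2.3

Let $\mu(y,\omega)$ be a density on $\mathbb R^d\times\mathbb R^m$, where $m\ge0$. Add a height variable $h>0$, and put

$$a=\mathbf 1[h<\mu(y,\omega)],\qquad a_\lambda=\mathbf 1[h<\lambda\mu(y,\omega)].$$

Integrals below are over $(y,\omega,h)$. Translations, convolutions and gradients act on $y$ only, and we omit the other variables. We write $|\cdot|$ for the Euclidean norm. Then

$$\int a=1,\qquad\int a_\lambda=\lambda,\qquad\Psi_\lambda(\delta)=\int a(y-\delta)\,a_\lambda(y).$$

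Call a positive semidefinite matrix $Q$ *admissible* if some random $Z\in B_p$ satisfies

$$\mathbb E\Psi_\lambda(Z+\delta)\ge\mathbb E\Psi_\lambda(Z)-\eta-\sqrt{\delta^\top Q\delta}\qquad\text{for all }\delta.$$

The admissible matrices form a convex set: mix the laws of $Z$ and use concavity of the square root. Any matrix above an admissible one in the semidefinite order is also admissible. Put $\Lambda=15\sqrt{\log(8\lambda/\eta)}$. We must show that $\Lambda^2\operatorname{diag}(w)$ is admissible for some $w\in W_p$.

**Definition B.1.** Let $\pi$ be a probability measure on $\mathbb R^d$ and $u=a*\pi$, so that $0\le u\le1$ and $\int u=1$. A *minorant for $\pi$ with loss $\beta$* is a measurable function $v$, continuously differentiable in $y$ with bounded gradient, such that $\max(0,u-\beta)\le v\le u$ and the matrix

$$Q=\int_{u>0}\frac{\nabla v\,\nabla v^\top}{u}$$

is finite. Where $u=0$, the function $v$ is at its minimum, so $\nabla v=0$.

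**Lemma B.1.** *If $\pi$ is supported on $B_p$ and $\beta\le\eta/\lambda$, then $Q$ is admissible.*

*Proof.* For $Z\sim\pi$,

$$\mathbb E\Psi_\lambda(Z+\delta)=\int u(y-\delta)a_\lambda\ \ge\ \int v(y-\delta)a_\lambda\ \ge\ \int va_\lambda-\int|\delta\cdot\nabla v|.$$

The first term on the right is at least $\int ua_\lambda-\beta\lambda\ge\mathbb E\Psi_\lambda(Z)-\eta$. The second integral is at most $\sqrt{\delta^\top Q\delta}$, by Cauchy–Schwarz and $\int u=1$. ∎

**Lemma B.2.** *Let $g\sim\mathcal N(0,I)$, $0\le F\le1$ and $\bar F=\mathbb EF(g)>0$. Then $|\mathbb E[gF(g)]|\le\bar F\sqrt{2\log(1/\bar F)}$.*

*Proof.* Let $e$ be a unit vector and $t>0$. Jensen's inequality, for the Gaussian law reweighted by $F/\bar F$, gives

$$\exp\big(t\,e\cdot\mathbb E[gF]/\bar F\big)\le \exp(t^2/2)/\bar F.$$

Take logarithms and optimize over $t$. ∎

The next lemma is the clipping step. Fix $s\in[0,\infty)^d$, and let $\mathcal S$ be the set of positive semidefinite matrices with $\Sigma_{ii}\le s_i^2$ for all $i$. For $\Sigma\in\mathcal S$, put $A=\Sigma^{1/2}$ and let $g\sim\mathcal N(0,I_d)$. Define:

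- $G$, the vector $Ag$ with its $i$th coordinate clipped to $[-2s_i,2s_i]$;
- $D$, the diagonal matrix with $D_{ii}=\mathbf 1[\,|(Ag)_i|>2s_i]$;
- $\Sigma^+=16\,\mathbb E[D\Sigma D]$.

Since $\mathbb P(|\mathcal N(0,1)|>2)<\frac1{16}$, we have $\Sigma^+\in\mathcal S$.

**Lemma B.3.** *Let $v$ be a minorant for $\pi$ with loss $\beta$ and matrix $Q$. Let $\sigma>0$ and $0<\kappa<1$, and let $\pi'$ be the convolution of $\pi$ with the law of $\sigma G$. Then $\pi'$ has a minorant with loss $\beta+2\kappa$ whose matrix $Q'$ satisfies*

$$\sqrt{\operatorname{tr}(\Sigma Q')}\le\frac{\sqrt{2\log(1/\kappa)}}{\sigma}+\frac14\sqrt{\operatorname{tr}(\Sigma^+Q)}. \tag{5}$$

*Proof.* Choose a $C^1$ function $\chi$ with $\chi=0$ on $[0,\kappa]$, $0\le\chi'\le1$, and $\chi'=1$ on $[2\kappa,\infty)$. Put

$$u'(y)=\mathbb E\,u(y-\sigma G),\qquad\bar v(y)=\mathbb E\,v(y-\sigma G),\qquad v'=\chi(\bar v).$$

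Then $u'=a*\pi'$ and $u'-\beta\le\bar v\le u'$. Hence $\max(0,u'-\beta-2\kappa)\le v'\le u'$. The function $v'$ is $C^1$ in $y$ with bounded gradient.

The map $g\mapsto G$ is Lipschitz, with Jacobian $(I-D)A$ almost everywhere. Gaussian integration by parts gives

$$\mathbb E[g\,v(y-\sigma G)]=-\sigma\,\mathbb E[A(I-D)\nabla v(y-\sigma G)].$$

Therefore $A\nabla\bar v=R_1+R_2$, where

$$R_1=-\sigma^{-1}\mathbb E[g\,v(y-\sigma G)],\qquad R_2=\mathbb E[AD\nabla v(y-\sigma G)].$$

It follows that $|A\nabla v'|\le\mathbf 1[\bar v>\kappa]\,|R_1|+|R_2|$.

Where $\bar v>\kappa$, Lemma B.2 gives $|R_1|\le\sigma^{-1}u'\sqrt{2\log(1/\kappa)}$. Since $\int u'=1$,

$$\int_{\bar v>\kappa}\frac{|R_1|^2}{u'}\le\frac{2\log(1/\kappa)}{\sigma^2}.$$

For the second term, Cauchy–Schwarz gives

$$|R_2(y)|^2\le u'(y)\;\mathbb E\,\frac{|AD\nabla v(y-\sigma G)|^2}{u(y-\sigma G)}.$$

Divide by $u'$ and integrate. For each fixed $g$, substitute $y\mapsto y+\sigma G$. This yields

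$$\int\frac{|R_2|^2}{u'}\le\mathbb E\operatorname{tr}(ADQDA)=\tfrac1{16}\operatorname{tr}(\Sigma^+Q).$$

The same computation with a fixed row vector in place of $AD$ shows that $Q'\preceq Q$, so $Q'$ is finite. Finally, $\operatorname{tr}(\Sigma Q')=\int|A\nabla v'|^2/u'$, and Minkowski's inequality gives (5). ∎

**Lemma B.4.** *If $\|s\|_p\le1$ and $\Sigma\in\mathcal S$, then some admissible $Q$ has $\operatorname{tr}(\Sigma Q)<\Lambda^2$.*

*Proof.* Set

$$\Sigma_0=\Sigma,\qquad\Sigma_{k+1}=\Sigma_k^+,\qquad\sigma_k=2^{-k}/5,\qquad\kappa_k=2^{-k}\eta/(4\lambda).$$

Fix a smooth function $\zeta$ on $\mathbb R^d$, supported in $\frac15B_p$, with $\int\zeta^2=1$. For an integer $N$, let $\pi_N$ have density $\zeta^2$, and take $v_N=a*\zeta^2$. By Cauchy–Schwarz,

$$(\delta\cdot\nabla v_N)^2\le4v_N\,\big(a*(\delta\cdot\nabla\zeta)^2\big).$$

So $v_N$ is a minorant with loss $0$, and its matrix satisfies $Q_N\preceq J:=4\int\nabla\zeta\nabla\zeta^\top$. The matrix $J$ does not depend on $N$.

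For $k=N-1,\dots,0$, apply Lemma B.3 with $(\Sigma_k,\sigma_k,\kappa_k)$ to pass from $(\pi_{k+1},v_{k+1},Q_{k+1})$ to $(\pi_k,v_k,Q_k)$. The vector added at step $k$ lies in $2\sigma_kB_p$, and $\frac15+\sum_k2\sigma_k\le1$. Thus $\pi_0$ is supported on $B_p$. The total loss is at most $\sum_k2\kappa_k\le\eta/\lambda$. By Lemma B.1, $Q_0$ is admissible.

Iterating (5), and using $\operatorname{tr}\Sigma_N\le d$,

$$\sqrt{\operatorname{tr}(\Sigma Q_0)}\le5\sum_{k\ge0}2^{-k}\sqrt{2\log(2^{k+2}\lambda/\eta)}+4^{-N}\sqrt{d\,\|J\|}.$$

Under the probability weights $2^{-k-1}$, the mean of $k$ is $1$. By Jensen's inequality, the first term is at most $10\sqrt{2\log(8\lambda/\eta)}<\Lambda$. Taking $N$ large completes the proof. ∎

*Proof of Theorem 2.3.* Let $\mathcal C$ be the convex set of symmetric matrices $R$ with $R\preceq\Lambda^2\operatorname{diag}(w)$ for some $w\in W_p$. Suppose that $\mathcal C$ contains no admissible matrix. Separating the two convex sets gives a symmetric $\Sigma\ne0$ with

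$$\operatorname{tr}(\Sigma Q)\ge\operatorname{tr}(\Sigma R)\qquad\text{for all admissible }Q\text{ and all }R\in\mathcal C.$$

The set $\mathcal C$ is closed under subtracting positive semidefinite matrices, so $\Sigma\succeq0$. Put $s_i=\sqrt{\Sigma_{ii}}$, and normalize so that $\|s\|_p=1$. By duality of $\ell_{p/2}$ and $\ell_{p/(p-2)}$, the supremum of the right side is $\Lambda^2$. This contradicts Lemma B.4. Hence $\Lambda^2\operatorname{diag}(w)$ is admissible for some $w\in W_p$, which is (4).

If $\mu$ is balanced, the admissible set is invariant under the permutation group. Averaging over the group replaces each $w_i$ by $\frac1d\sum_jw_j$, which is at most $d^{2/p-1}$. ∎

## C. Smoothing measures that attain the bound

We prove the upper bound of Theorem 2.2. By Lemma 2.1(4) we may assume $q\le\frac14$, so $L>1$. Put

$$\rho=\min\{1,\sqrt L\,d^{1/p-1/2}\},\qquad b=\begin{cases}0&\text{if }p\le4,\\ \min\{1,(L/d)^{1/4}\}&\text{if }p>4.\end{cases}$$

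Let $\tau(t)=(1-|t|)_++b$. Let $\varphi$ be the even convex function with $\varphi(0)=\varphi'(0)=0$ and $\varphi''=3/\tau^2$. If $b=0$, set $\varphi=\infty$ outside $(-1,1)$. Define

$$\mu\propto e^{-V},\qquad V(x)=\sum_i\varphi(x_i)+L\,(\|x\|_\infty-1)_+.$$

This density is log-concave and invariant under permutations and sign changes. We show that $\epsilon_1\le C$ and $\epsilon_p\ge c\rho$, which suffices because $\epsilon_2\le\epsilon_1$.

**One-dimensional estimates.** For $|t|\le1$,

$$e^{-\varphi(t)}=\Big(\frac{\tau(t)}{1+b}\Big)^3e^{3|t|/(1+b)}\in\big[\tau(t)^3/8,\ e^3\tau(t)^3\big].$$

For $b>0$ and $|t|>1$, we have $\varphi(t)\ge\varphi(1)+3(|t|-1)^2/(2b^2)$. Hence

$$\int_{-1}^1e^{-\varphi}\ge\tfrac1{16},\qquad \int_{|t|>1}e^{-\varphi}\le Cb^4.$$

Let $\xi$ have density proportional to $e^{-\varphi}$. These bounds give $\mathbb P(|\xi|\le1)\ge e^{-Cb^4}$, and also

$$\mathbb P(\tau(\xi)<t)\le Ct^4\ \ (t>0),\qquad\mathbb E\,\tau(\xi)^{-2}\le C,\qquad\mathbb E\,\varphi'(\xi)^2\le C. \tag{6}$$

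For the first bound in (6), note that the event is empty when $t\le b$. The second bound follows from the first. The third follows from $\mathbb E\varphi'(\xi)^2=\mathbb E\varphi''(\xi)$, by integration by parts.

Under $\mu$, the density of $\theta_i$ is $e^{-\varphi(t)}$ times an even function that is nonincreasing in $|t|$. So $|\theta_i|$ is stochastically dominated by $|\xi|$. Each function averaged in (6) is nondecreasing in $|\xi|$, so (6) also holds for $\theta_i$.

**The $\ell_1$ radius.** The measure $\mu$ is the law of $d$ independent copies of $\xi$, reweighted by $e^{-L(\|x\|_\infty-1)_+}$. The normalizing constant is at least $\mathbb P(|\xi|\le1)^d\ge e^{-CL}$. So, for a large universal constant $T$,

$$\mathbb P(\|\theta\|_\infty>T)\le e^{CL-(T-1)L}\le q^3. \tag{7}$$

The indicator $f$ of $TB_\infty$ therefore has $\mathbb Ef(\theta)\ge p_1$, while $\mathbb Ef(\theta+\delta)\le q^3$ whenever $\|\delta\|_\infty>2T$. Thus $K\subset2TB_\infty$ and $\epsilon_1\le2T$.

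**The $\ell_p$ radius.** Let $\|\delta\|_p\le c_0\rho$, where $c_0\le1$ is a small universal constant. Then $\|\delta\|_\infty\le1$ and $\|\delta\|_2^2\le L$. If $p\le4$, then $\|\delta\|_4\le c_0$. If $p>4$, then

$$\|\delta\|_4^4\le\min\{\|\delta\|_2^2,\ d^{1-4/p}\rho^4\}\le\min\{L,L^2/d\}=Lb^4.$$

Call coordinate $i$ *bad* if $\tau(\theta_i)<2|\delta_i|$. By (6), the expected number of bad coordinates is at most $C\|\delta\|_4^4$. Write

$$V(\theta+\delta)-V(\theta)\le L+\sum_i\varphi'(\theta_i)\delta_i+\sum_ir_i,$$

where $r_i=\varphi(\theta_i+\delta_i)-\varphi(\theta_i)-\varphi'(\theta_i)\delta_i\ge0$. We bound the terms separately.

- The terms $\varphi'(\theta_i)\delta_i$ are centred and uncorrelated, by sign symmetry. Their sum has expected absolute value at most $C\|\delta\|_2\le CL$.
- If $i$ is not bad, then $r_i\le6\delta_i^2/\tau(\theta_i)^2$, because $\tau$ is $1$-Lipschitz. These remainders have total expectation at most $CL$.
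- If $p\le4$ and $c_0$ is small, then with probability at least $\frac34$ no coordinate is bad.
- If $p>4$, a bad coordinate has $r_i\le3/(2b^2)$. These remainders have total expectation at most $CLb^2\le CL$.

By Markov's inequality, there is a universal $M\ge1$ such that $V(\theta+\delta)-V(\theta)\le ML$ with probability at least $\frac12$. By (2), $\Psi_{q^{-M}}(\delta)\ge\frac12$. Lemma 2.1(3) gives $\epsilon_p\ge c_0\rho/(7M)$. ∎

By (7), this noise lets a classifier separate any two inputs at $\ell_\infty$ distance above $2T$, with both errors at most $q^3<q/10$. So the order of the distance in Proposition 2 cannot be improved when $p_1\ge\frac34$ and $L\le d^{1-2/p}$.

## D. Smoothing measures that are not log-concave

*Proof of Proposition 1.* For $y\in\mathbb R^d$, put $k_i=\lfloor10y_i\rfloor$ and

$$S(y)=\sum_i\big(k_i^2+\lfloor k_i/11\rfloor\big)\bmod11.$$

Define a distribution $P$ on the residues modulo $11$ by $P(0)=\frac45$, $P(1)=0$, and $P(j)=\frac1{45}$ otherwise. For a large integer $N$, let $\mu(y)$ be $11P(S(y))$ times the uniform density on the box $[0,12.1N)^d$.

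Write $10y_i=11m_i+r_i+t_i$, with $m_i\in\mathbb Z$, $r_i\in\{0,\dots,10\}$ and $t_i\in[0,1)$. Then $S\equiv\sum_i(r_i^2+m_i)$. Under the uniform density, $S$ is uniform and independent of $(r_i,t_i)_{i\le d}$. Therefore $\mu$ is a probability density. Under $\mu$, the value $S(\theta)$ has law $P$, and the $r_i,t_i$ are uniform and independent of each other and of $S(\theta)$.

The shift $1.1e_1$ increases $S$ by one. So $f=\mathbf 1[S\ne1]$ has $\mathbb Ef(\theta)=1$ and $\mathbb Ef(\theta+1.1e_1)=\frac15$. Hence $\epsilon_1\le1.1$.

Now let $\|z\|_\infty\le1$, and put $j_i=\lfloor t_i+10z_i\rfloor\in[-10,10]$. Then

$$S(\theta+z)-S(\theta)\equiv\sum_i\Big(2r_ij_i+j_i^2+\Big\lfloor\frac{r_i+j_i}{11}\Big\rfloor\Big)\pmod{11}.$$

Condition on all the $t_i$. If every $j_i$ is zero, this difference is zero. Otherwise, fix $i$ with $j_i\ne0$. The map $r_i\mapsto2r_ij_i$ is a bijection modulo $11$, and the floor takes at most two values. So the difference equals $1$ with probability at most $\frac2{11}$.

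With probability at least $\frac45\cdot\frac9{11}>0.654$, we therefore have $S(\theta)=0$ and $S(\theta+z)\ne1$. The probability that $\theta+z$ leaves the box is at most $d/N$. For large $N$, it follows that $\mu(\theta+z)\ge\mu(\theta)/36$ with probability at least $0.65$.

Thus $\Psi_{36}(z)\ge0.65\ge\frac12+36q$ whenever $q\le0.004$. By Lemma 2.1(1), $\epsilon_\infty\ge1$. ∎

*Proof of Proposition 2.* Rescale the inputs so that $r=1$, and put

$$O(x,\delta)=\int\min(\nu_{x-\delta},\nu_x/q).$$

The proof of Lemma 2.1(1) applies to any two densities, so $O(x,z)\ge\frac12$ for all $x$ and all $z\in B_p$.

Let $\phi$ be a Gaussian density on $\mathbb R^d$, wide enough that $\|\phi(\cdot-\delta)-\phi\|_{L_1}\le0.01$ whenever $\|\delta\|_\infty\le\sqrt d+1$. Consider the density $\mu(x,\omega)=\phi(x)\nu_x(\omega)$, with translations acting on $x$. For these $\delta$, its overlap satisfies

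$$\Big|\Psi_{1/q}(\delta)-\int\phi(x)\,O(x,\delta)\,dx\Big|\le0.01.$$

Apply Theorem 2.3 with $\lambda=1/q$ and $\eta=\frac18$. Since $q<\frac12$, the coefficient of $\|\delta\|_w$ in (4) is at most $40\sqrt L$. Some coordinate $i$ has $w_i\le d^{2/p-1}$. Take

$$\delta=\frac{d^{1/2-1/p}}{320\sqrt L}\,e_i.$$

Then $\mathbb E\Psi_{1/q}(Z+\delta)\ge0.49-\frac14=0.24$. Hence $O(x,z+\delta)\ge\frac15$ for some $x$ and some $z\in B_p$.

Put $x'=x-z-\delta$, so that $\|x-x'\|_\infty\ge\|\delta\|_\infty-1$. As in (3), every $f$ with $\int f\nu_x\ge1-q/10$ satisfies $\int f\nu_{x'}\ge\frac15-\frac1{10}=\frac1{10}$. ∎
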